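\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Esat}{\mathcal{E}_{\mathrm{sat}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\He}{He}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}

\begin{document}

\title{A Square-Root Barrier for Learning Belief Propagation Fixed Points with Low-Degree Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixture of $C$ random product distributions on $N$ binary variables can be
encoded, from its pair marginals alone, in an Ising model whose loopy belief
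propagation (\textsc{lbp}) fixed points approximate the components. With the
Hebb-like rule of Furtlehner, Lasgouttes and Auger, the Kullback--Leibler error
of this encoding saturates at a positive value. We ask how much a better
learning rule can gain on their ensemble, and find a threshold at
$C\approx\sqrt N$. For $\sqrt N\ll C\ll N$, consider any rule that is a
polynomial of degree at most $(C^2/N)^{1/40}$ in the marginals and whose local
fields have mean square $o(C^{1/4})$. With a single hidden variable, its error
is asymptotically at least that of the best Hebbian rule. If its couplings also
have bounded operator norm, the error of its best \textsc{lbp} fixed point stays
bounded away from zero for every fraction of observed variables. In contrast,
when $C^2\log(2C)=o(N)$, a rule of logarithmic degree makes the first error
arbitrarily small, and a polynomial-time rule does so for both errors. With
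unlimited computation, both errors tend to zero for all $C=o(N)$.
\end{abstract}

\section{Introduction}

In real time inference, a large system is often known only through a table of
pairwise statistics. This table is converted offline into a Markov random field,
and message passing is then used online to predict hidden variables from
observed ones. When the system has several distinct regimes, Furtlehner,
Lasgouttes and Auger~\cite{FLA} proposed to represent each regime by its own
fixed point of loopy belief propagation (\textsc{lbp}). They tested the idea on
a mixture of $C$ random product distributions on $N$ binary variables, and
connected their model, for large $C$, with the Hopfield model~\cite{Hop,AGS}.

They also found that the Kullback--Leibler error of the beliefs does not vanish,
even when almost all variables are observed. A Hebbian model exerts on each
variable a field proportional to its mean $m$ in the current component, whereas
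the correct field is $\atanh m$. No temperature reconciles the two when $m$ is
continuously distributed. A numerical search over more flexible rules reduced
the overall error by $40\%$ for $N=100$ and $C=5$, and the authors suggested
looking for further improvements. This leaves two questions:
\begin{itemize}
\item \emph{information}: do the pair marginals suffice to build a pairwise
model which \textsc{lbp} decodes with vanishing error?
\item \emph{computation}: can a tractable learning rule build such a model, or
at least improve on Hebb's rule?
\end{itemize}

We answer the first question positively for all $C=o(N)$, in the sense that
accurate fixed points exist in a model computed from the marginals. For the
second, we measure the complexity of a rule by its degree as a polynomial in the
marginals, as is usual in average-case complexity~\cite{SW}. Let
$\sqrt N\ll C\ll N$, and consider rules of degree at most $(C^2/N)^{1/40}$ whose
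local fields have mean square $o(C^{1/4})$. With one hidden variable, none of
them improves asymptotically on Hebb's rule with a tuned temperature and uniform
field (Theorem~\ref{thm:sat}). If the couplings have bounded operator norm, then
even the best \textsc{lbp} fixed point has an error bounded away from zero, for
any fraction of observed variables (Theorem~\ref{thm:fp}). The threshold in the
first statement is sharp up to a factor of order $\sqrt{\log N}$: when
$C^2\log(2C)=o(N)$, logarithmic degree suffices for an arbitrarily small error
(Theorem~\ref{thm:upper}).

The scale $N\approx C^2$ is known from independent component analysis, where it
governs the efficient recovery of a mixing matrix~\cite{AY}. That result does
not settle our question, because a learning rule need not recover any component:
Hebb's rule recovers none, and lets the observations select one at decoding
time. What we prove is a structural property of the learned model. For every
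rule in the above class, the field on a variable is asymptotically an
\emph{affine} function of its mean in the selected component.

Section~\ref{sec:setting} defines the rules and the error indicators. The affine
property is proved in Section~\ref{sec:affine} and converted into lower bounds
in Section~\ref{sec:lower}. Section~\ref{sec:upper} constructs rules with small
error. Section~\ref{sec:comparison} compares the results with earlier work and
states their limits. One cumulant estimate is deferred to the Appendix.

\section{Learning a mixture from its pair marginals}\label{sec:setting}

\subsection{The hidden mixture and the learning rules}

We use the ensemble of~\cite{FLA}, written for spins $s_i\in\{-1,1\}$,
$i\in\V=\{1,\dots,N\}$:
\[
\P_{\mathrm{ref}}(s)=\frac1C\sum_{c=1}^C\prod_{i\in\V}\frac{1+s_im_i^c}{2}.
\]
The $m_i^c$ are independent copies of a variable $m$ such that $\atanh m$ is
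uniform on $[-h_{\max},h_{\max}]$, for a fixed $h_{\max}>0$. They form an
$N\times C$ matrix $M$ with rows $m_i$ and columns $m^c$. We always assume
$2C<N$, and limits are taken as $N\to\infty$. The letter $K$ denotes constants
depending only on $h_{\max}$, unless stated otherwise. We write $\|\cdot\|$ for
the Euclidean norm of vectors, matrices and tensors, and $\|\cdot\|_\op$ for the
operator norm.

Put $\mu=\tanh h_{\max}$. The law of $m$ is symmetric, with a density bounded
above and below on $[-\mu,\mu]$. Define
\[
q=\E m^2=1-\frac{\mu}{h_{\max}},\qquad
\kappa=\frac{\E m^4}{q^2}-3,\qquad
\lambda=\frac{\E[m\atanh m]}{q}.
\]
Strict concavity of $\tanh$ on $[0,h_{\max}]$ gives $q>\mu^2/3$. Since
$\E m^4\le\mu^2q$, and $\lambda\le h_{\max}/\sqrt{3q}$ by Cauchy--Schwarz,
\begin{equation}\label{eq:law}
\kappa<0\qquad\text{and}\qquad\lambda(1-q)<1.
\end{equation}

Knowing the one- and two-variable marginals amounts to knowing $M\one$ and the
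off-diagonal entries of $G=MM^T$. These determine the diagonal almost surely,
since $G_{ii}=G_{i,S}(G_{S',S})^{-1}G_{S',i}$ for disjoint sets $S,S'$ of size
$C$ that avoid $i$. We therefore regard all of $G$ as given, which only
strengthens the lower bounds.

A \emph{learning rule} maps $(M\one,G)$ to an Ising model
\[
\P(s)\propto\exp\Bigl(\sum_ih_is_i+\sum_{i<j}J_{ij}s_is_j\Bigr),
\]
with $J$ symmetric and $J_{ii}=0$. It may depend on $N$, $C$ and $h_{\max}$. It
has \emph{degree} $D\ge1$ if every $h_i$ and $J_{ij}$ is a polynomial of degree
at most $D$ in the entries of $M\one$ and $G$. No locality or symmetry is
required. The large-$C$ form of the rule analysed in~\cite[Section~4.1]{FLA} has
degree~$3$.

\subsection{Decoding and error indicators}

Draw $c$ uniformly, and draw $s$ from component $c$. Expectations are over
$(M,c,s)$ unless indicated otherwise. Let $\kl(b,x)$ be the Kullback--Leibler
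divergence of a spin with mean $b$ from a spin with mean $x$. For $|x|\le\mu$,
\begin{equation}\label{eq:kl}
\tfrac12(b-x)^2\le\kl(b,x)\le K(b-x)^2,\qquad
|\partial_t\kl(\tanh t,x)|=\frac{|t-\atanh x|}{\cosh^2t}\le K.
\end{equation}
For $S\subset\V$, define the local fields
\[
H_i^S=h_i+\sum_{j\in S}J_{ij}s_j+\sum_{j\notin S}J_{ij}m_j^c,\qquad H_i=H_i^{\V}.
\]
If $i$ is the only hidden variable, \textsc{lbp} is exact for the learned model
and returns the magnetization $\tanh H_i$. The \emph{saturation error} is
\[
\Esat=\frac1N\sum_i\E\kl(\tanh H_i,m_i^c).
\]
For fixed $\rho\in[0,1)$, let $\V^*$ be a given set of $\lfloor\rho N\rfloor$
observed variables and $\U=\V\setminus\V^*$. The \emph{fixed point error} is
\[
\Err(\rho)=\E\min_b\frac1{|\U|}\sum_{i\in\U}\kl(b_i,m_i^c),
\]
where $b$ ranges over the magnetizations of all \textsc{lbp} fixed points, stable
or not, with the spins of $\V^*$ clamped. A lower bound on $\Err(\rho)$ thus
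applies to whichever fixed point an initialization, schedule or guiding field
may select.

Up to normalization, $\Err(0)$ is the surrogate fitness of~\cite{FLA} evaluated
at the best fixed points. For $\rho>0$, that paper compares beliefs with the
exact conditional marginals instead of $m_i^c$. This changes $\Err(\rho)$ and
$\Esat$ by $o(1)$, because a positive fraction of the spins identifies $c$
except with probability $Ce^{-\Omega(N)}$.

\subsection{The Hebbian error floor}

If $J$ is obtained from a symmetric matrix $\tilde J$ by deleting its diagonal,
then for every $S$, given $M$ and $c$,
\begin{equation}\label{eq:sampling}
\E_s\sum_i\bigl(H_i^S-h_i-(\tilde JM)_{ic}\bigr)^2\le\|\tilde J\|^2.
\end{equation}
A \emph{Hebbian rule} takes $h_i=A$ and $\tilde J=BG/(qN)$, with constants
$A,B$. When $C=o(N)$, we have $\|M^TM/(qN)-I\|_\op\to0$ in
probability~\cite{Ver}. By~\eqref{eq:kl} and~\eqref{eq:sampling}, $\Esat$ then
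tends to $\E\kl(\tanh(A+Bm),m)$. The best Hebbian error is therefore
\[
\Err_*=\inf_{A,B\in\R}\E\kl\bigl(\tanh(A+Bm),m\bigr).
\]
It is positive by the case $\mathcal A=\{0\}$ of the next proposition.

\begin{prop}\label{prop:floor}
Let $\mathcal A$ be a uniformly bounded family of holomorphic functions on a
complex neighbourhood of $[-1,1]$, all real on $[-1,1]$. Then
\[
\inf_{A,B\in\R,\ \omega\in\mathcal A}\E\bigl(m-\tanh(A+Bm+\omega(m))\bigr)^2>0.
\]
\end{prop}
\begin{proof}
Suppose the expectation tends to $0$ along $(A_n,B_n,\omega_n)$. By Montel's
theorem we may assume that $\omega_n\to\omega$ uniformly on $[-1,1]$, with
$\omega$ analytic. Then $A_n+B_nx\to\atanh x-\omega(x)$ in measure on
$[-\mu,\mu]$. Hence $\atanh-\omega$ is affine there, and by analyticity on
$(-1,1)$. This is impossible, since it is unbounded.
\end{proof}

\section{Local fields of low-degree rules}\label{sec:affine}

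\subsection{Hiding the components by a rotation}

Let $O$ be Haar distributed on the group of orthogonal $C\times C$ matrices with
$O\one=\one$, independently of $M$. Set
\[
Y=MO^T,\qquad o_c=Oe_c,\qquad T_r=\sum_{c=1}^Co_c^{\otimes r},
\]
where $(e_c)$ is the standard basis. The matrices $Y$ and $M$ give the same
input to a learning rule, and the direction of component $c$ is now $o_c$.

We need two tools. First, let $f$ be a polynomial of degree at most $d$ in $M$,
with values in a Euclidean space, and let $\E_a$ average over the entry $a$ of
$M$. Then
\begin{equation}\label{eq:markov}
\sum_a\E\|f-\E_af\|^2\le d\,\E\|f\|^2,\qquad \E\|\nabla f\|^2\le Kd^5\,\E\|f\|^2.
\end{equation}
For the first inequality, expand $f$ in products of orthogonal polynomials; each
product involves at most $d$ entries. For the second, apply the inequality
$\|p'\|_{L^2[-1,1]}\le Kd^2\|p\|_{L^2[-1,1]}$ for polynomials of degree
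$d$~\cite{HST} to $f-\E_af$ in the variable $a$, use the bounds on the density,
and sum over $a$.

Second, let $\cum(T_{r_0},\dots,T_{r_v})$ be the tensor of joint cumulants
obtained by taking one entry from each argument. If all $r_t\ge4$,
$R=\sum_tr_t$ and $C\ge2R^2$, then
\begin{equation}\label{eq:cum}
\|\cum(T_{r_0},\dots,T_{r_v})\|\le(4R)^R\,C^{1-R/4}.
\end{equation}
This is proved in the Appendix. Together, the two tools show that a tensor of
low degree in $Y$ cannot align with the hidden directions.

\begin{prop}\label{prop:align}
There is a constant $K$ such that, if $d\ge1$ and $Kd^{36}\le C^2/N$, every
polynomial map $\Theta:\R^{N\times C}\to(\R^C)^{\otimes3}$ of degree at most $d$
satisfies
\[
\E\sum_{c=1}^C\langle\Theta(Y),o_c^{\otimes3}\rangle^2\le KC^{-1/2}\,\E\|\Theta(Y)\|^2.
\]
\end{prop}
\begin{proof}
The left side equals $\E\langle T_6,F(Y)\rangle$, where $F=\Theta\otimes\Theta$.
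Let $\mathcal K_k=\cum(T_6,Y,\dots,Y)$, with $k$ copies of $Y$. Then
\begin{equation}\label{eq:expansion}
\E\langle T_6,F(Y)\rangle=\sum_{k=0}^{2d}\frac1{k!}\langle\mathcal K_k,\E\nabla^kF(Y)\rangle.
\end{equation}
Indeed, for small $t\in\R^{N\times C}$ the definition of cumulants gives
\[
\E[T_6e^{\langle t,Y\rangle}]=\E[e^{\langle t,Y\rangle}]\sum_{k\ge0}\frac{\mathcal K_k(t,\dots,t)}{k!},
\]
and differentiation at $t=0$ gives the formula for each monomial of $F$.

Given $O$, the map $M\mapsto Y$ is a linear isometry, so~\eqref{eq:markov}
applies to $\Theta$ and its successive gradients. Leibniz's rule and
Cauchy--Schwarz yield
\begin{equation}\label{eq:gradF}
\|\E\nabla^kF(Y)\|\le(Kd^{5/2})^k\,\E\|\Theta(Y)\|^2.
\end{equation}

To bound $\mathcal K_k$, we use the law of total cumulance~\cite{Bri}: a joint
cumulant is the sum, over partitions of its arguments, of the joint cumulant of
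the conditional cumulants of the blocks. We condition on $O$. As $T_6$ is then
constant, it must be alone in its block. For a block of $r$ entries of $Y$,
\[
\cum(Y_{i_1a_1},\dots,Y_{i_ra_r}\mid O)=\one_{\{i_1=\dots=i_r\}}\,\kappa_r\,(T_r)_{a_1\dots a_r},
\]
where $\kappa_r$ is the $r$th cumulant of $m$. We have $|\kappa_r|\le r^r$
because $|m|\le1$, and $\kappa_r=0$ for odd $r$. A block of size $2$ gives the
deterministic tensor $T_2=I$, so the outer cumulant vanishes. Thus only
partitions of the $k$ copies of $Y$ into $v\le k/4$ blocks of size at least $4$
contribute. There are at most $k^k$ of them, and in each the row indices
contribute a factor $N^{v/2}$ to the norm.

Since $C\ge C^2/N\ge Kd^{36}$, we may apply~\eqref{eq:cum} with $R=k+6$. For
$k\le2d$ this gives
\[
\frac{\|\mathcal K_k\|}{k!}
\le\frac{k^{2k}}{k!}N^{k/8}(4k+24)^{k+6}C^{-1/2-k/4}
\le KC^{-1/2}\bigl(Kd^2(N/C^2)^{1/8}\bigr)^k.
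\]
With~\eqref{eq:gradF}, the sum~\eqref{eq:expansion} is dominated by a geometric
series of ratio $O(d^{9/2}(N/C^2)^{1/8})$. This ratio is at most $1/2$ if the
constant in the hypothesis is large enough.
\end{proof}

\subsection{The local field is affine}

From here to the end of Section~\ref{sec:lower}, we consider rules of degree $D$
such that
\begin{equation}\label{eq:H}
\frac{C^2}{N}\to\infty,\qquad D\le\Bigl(\frac{C^2}{N}\Bigr)^{1/40},\qquad
\frac1N\sum_i\E H_i^2=o(C^{1/4}).
\end{equation}
The last condition is mild, as the correct fields are bounded by $h_{\max}$.

Let $\F_i$ be the $\sigma$-field generated by $c$, the entries of $M$ other than
$m_i^c$, and the spins $s_j$, $j\ne i$. The variable $m_i^c$ is independent of
$\F_i$. Let $J_i$ be the $i$th row of $J$, and let $\bar J_i$ be its average
over the entry $m_i^c$.

\begin{prop}\label{prop:affine}
Under~\eqref{eq:H}, for $N$ large, every $i$ and every $S\subset\V$, there are
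$\F_i$-measurable variables $A_i,B_i$ such that
\[
\E(H_i^S-A_i-B_im_i^c)^2+\E\|J_i-\bar J_i\|^2\le KC^{-1/4}\,\E H_i^2.
\]
\end{prop}
\begin{proof}
Let $\Phi(M)=h_i\one+\sum_jJ_{ij}m_j\in\R^C$, a polynomial in $M$ of degree at
most $d=2D+1$. Then
\begin{equation}\label{eq:split}
H_i^S=\Phi_c(M)+\sum_{j\in S}J_{ij}(s_j-m_j^c).
\end{equation}
Taking $S=\V$ shows that
\begin{equation}\label{eq:energy}
\E H_i^2\ge C^{-1}\E\|\Phi\|^2+(1-\mu^2)\,\E\|J_i\|^2.
\end{equation}

The rule takes the same values at $M$ and $MO^T$, so $\Phi(MO^T)=O\Phi(M)$
identically. Let $\Theta$ be the tensor of second derivatives of $\Phi$ with
respect to row $i$. Differentiating this identity gives
\[
\langle\Theta(Y),o_c^{\otimes3}\rangle=\frac{\partial^2\Phi_c}{(\partial m_i^c)^2}(M),
\qquad\|\Theta(Y)\|=\|\Theta(M)\|.
\]
Proposition~\ref{prop:align} applies for $N$ large. With~\eqref{eq:markov},
\eqref{eq:energy} and $D\le C^{1/40}$, it gives
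\[
\frac1C\sum_{c=1}^C\E\Bigl(\frac{\partial^2\Phi_c}{(\partial m_i^c)^2}\Bigr)^2
\le Kd^{10}C^{-3/2}\,\E\|\Phi\|^2\le KC^{-1/4}\,\E H_i^2.
\]
The density of $m$ is bounded below. By Taylor's formula, the same bound
therefore holds for the mean square difference between $\Phi_c$ and its first
order expansion $A_i'+B_im_i^c$ at $m_i^c=0$.

Next, the first inequality in~\eqref{eq:markov}, averaged over $c$, gives
\[
\E\|J_i-\bar J_i\|^2\le dC^{-1}\E\|J_i\|^2\le KC^{-1/4}\,\E H_i^2.
\]
This also bounds the mean square change in the sum in~\eqref{eq:split} when
$J_i$ is replaced by $\bar J_i$. It remains to set
$A_i=A_i'+\sum_{j\in S}\bar J_{ij}(s_j-m_j^c)$.
\end{proof}

\section{Lower bounds on the decoding error}\label{sec:lower}

\subsection{Optimality of Hebb's rule at saturation}

\begin{thm}\label{thm:sat}
Every sequence of learning rules satisfying~\eqref{eq:H} has
$\liminf\Esat\ge\Err_*$.
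\end{thm}
\begin{proof}
By Proposition~\ref{prop:affine} and~\eqref{eq:kl}, replacing each $H_i$ by
$A_i+B_im_i^c$ changes $\Esat$ by $o(1)$. Given $\F_i$, the coefficients
$A_i,B_i$ are constant and $m_i^c$ has the law of $m$. So the conditional error
is at least $\Err_*$.
\end{proof}

\subsection{Absence of accurate fixed points}

When many variables are hidden, the beliefs are no longer explicit, and a rule
might try to obtain the missing nonlinearity from the messages. The next result
shows that this cannot make the error vanish. It does not use a mean-field
approximation, and individual couplings need not be small.

\begin{thm}\label{thm:fp}
For every $\Lambda>0$ there is $\varepsilon_\Lambda>0$, depending only on
$\Lambda$ and $h_{\max}$, with the following property. If a sequence of rules
satisfies~\eqref{eq:H} and $\P(\|J\|_\op\le\Lambda)\to1$, then
$\liminf\Err(\rho)\ge\varepsilon_\Lambda$ for every $\rho\in[0,1)$.
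\end{thm}
\begin{proof}
Constants in this proof may depend on $\Lambda$. Let $\Omega$ be the event
$\|J\|_\op\le\Lambda$. On $\Omega$, all rows satisfy $\|J_i\|\le\Lambda$.

As in~\cite{WT}, we first express the fixed point equations through the
magnetizations. Consider an edge between hidden variables $i,j$, with coupling
$\theta$, at a fixed point where $b_i=x$ and $b_j=y$. Up to normalization its two
messages are $e^{us_i}$ and $e^{u's_j}$, where
\[
u=\Gamma(\theta,y,u'),\quad u'=\Gamma(\theta,x,u),\quad
\Gamma(\theta,y,t)=\atanh\Bigl(\tanh\theta\,\frac{y-\tanh t}{1-y\tanh t}\Bigr).
\]
For $(\theta,x,y)\in[-\Lambda,\Lambda]\times[-1,1]^2$ we have
$|\partial_t\Gamma|\le\tanh\Lambda<1$, so this system has a unique solution. By
the implicit function theorem, the solution extends holomorphically to a complex
neighbourhood of this closed box. At $\theta=0$ we have $u=0$ and
$\partial_\theta u=y$. Hence $u=\theta y+\theta^2g(\theta,x,y)$, with $g$
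holomorphic and bounded near the box.

Every fixed point thus satisfies $b=\Psi(b)$, where for $i\in\U$
\[
\Psi_i(b)=\tanh\Bigl(h_i+\sum_{j\in\V^*}J_{ij}s_j
+\sum_{j\in\U}\bigl[J_{ij}b_j+J_{ij}^2\,g(J_{ij},b_i,b_j)\bigr]\Bigr).
\]
On $\Omega$, the Jacobian of the terms containing $g$ has absolute row and column
sums at most $K$. So $\Psi$ is $K$-Lipschitz on $[-1,1]^{\U}$. Restricting $m^c$
to $\U$, we get for every fixed point
\begin{equation}\label{eq:residual}
\|m^c-\Psi(m^c)\|\le(1+K)\,\|b-m^c\|.
\end{equation}

We now bound the left side from below. Let $J_i'$ be the projection of
$\bar J_i$ onto the ball of radius $\Lambda$, and put
\[
\omega_i(x)=\sum_{j\in\U}(J'_{ij})^2\,g(J'_{ij},x,m_j^c).
\]
This function is $\F_i$-measurable. It belongs to a family $\mathcal A$ as in
Proposition~\ref{prop:floor}, which depends only on $\Lambda$. Take $A_i,B_i$
from Proposition~\ref{prop:affine} with $S=\V^*$, and let
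\[
X_i=m_i^c-\tanh\bigl(A_i+B_im_i^c+\omega_i(m_i^c)\bigr).
\]
Conditioning on $\F_i$ gives $\E X_i^2\ge\varepsilon_0$, where $\varepsilon_0>0$
is the infimum in Proposition~\ref{prop:floor}.

The map $J_i\mapsto\sum_{j\in\U}J_{ij}^2g(J_{ij},x,y_j)$ is $K$-Lipschitz on the
ball of radius $\Lambda$, since its $j$th partial derivative is at most
$K|J_{ij}|$ in modulus. On $\Omega$ we have $\|J_i-J_i'\|\le\|J_i-\bar J_i\|$,
and therefore
\[
|m_i^c-\Psi_i(m^c)-X_i|\le|H_i^{\V^*}-A_i-B_im_i^c|+K\|J_i-\bar J_i\|.
\]
By Proposition~\ref{prop:affine} and~\eqref{eq:H}, the mean square of the right
side, averaged over $i\in\U$, tends to $0$. As $|X_i|\le2$ and $\P(\Omega)\to1$,
\[
\E\bigl[\one_\Omega\|m^c-\Psi(m^c)\|^2\bigr]\ge(\varepsilon_0-o(1))\,|\U|.
\]
By~\eqref{eq:residual} and~\eqref{eq:kl}, we may take
$\varepsilon_\Lambda=\varepsilon_0/(2(1+K)^2)$.
\end{proof}

\section{Removing the error floor}\label{sec:upper}

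In this section $C=o(N)$. Let $w(x)=\atanh x-\lambda x$, and let $W$ be the
matrix with entries $w(m_i^c)$. The function $w$ is odd and $\E[m\,w(m)]=0$.

We use two standard facts about a matrix with $n$ independent, identically
distributed sub-Gaussian rows in dimension $O(C)$~\cite[Section~5.4]{Ver}. Its
operator norm exceeds $K(\sqrt n+\sqrt C+t)$ with probability at most
$2e^{-t^2}$. If $C=o(n)$, its empirical second moment matrix differs from its
mean by $o(1)$ in operator norm, in probability. Hence, for a constant $K_0$ and
each fixed $\tau\in(0,1)$, with probability tending to one,
\begin{gather}
\|M\|_\op,\ \|W\|_\op\le K_0\sqrt N,\label{eq:rm1}\\
\|M^TM-qNI\|_\op+\|W^TM\|_\op=o(N),\label{eq:rm2}\\
\Bigl\|\sum_i\bigl(1-(m_i^c)^2\bigr)m_im_i^T\Bigr\|_\op\le\bigl(q(1-q)+o(1)\bigr)N,\label{eq:rm3}\\
\max_{|S|\le\tau N}\|M_S\|_\op^2\le K\tau\log(e/\tau)\,N.\label{eq:rm4}
\end{gather}
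Here $M_S$ consists of the rows in $S$, and~\eqref{eq:rm4} follows by a union
bound. In~\eqref{eq:rm3}, the mean of each term is diagonal, with entries
$q(1-q)$ and $q-\E m^4\le q(1-q)$. We choose $K_0$ so that~\eqref{eq:rm1} fails
with probability $O(e^{-N})$.

\subsection{A corrected Hebb rule}

Call an $N\times C$ matrix $\hat W$ an \emph{estimate} if $\hat WM^T$ and
$\hat W\hat W^T$ are functions of $G$. Its error is
$\delta=\|\hat W-W\|/\sqrt{NC}$. An estimate and a constant $\gamma\ge0$ define a
learning rule: take $h=0$ and delete the diagonal of
\begin{equation}\label{eq:rule}
\tilde J=\frac1{qN}\bigl(\lambda MM^T+\hat WM^T+M\hat W^T-\gamma\hat W\hat W^T\bigr).
\end{equation}
The two middle terms supply the missing nonlinearity. The last term prevents
them from destabilizing the components. By~\eqref{eq:law} we can fix
$\gamma_0>0$ such that $\lambda'=\lambda+1/\gamma_0$ satisfies $\lambda'(1-q)<1$.

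\begin{prop}\label{prop:model}
Assume that either (a) $\gamma=0$, or (b) $\gamma=\gamma_0$ and
$\|\hat W\|_\op\le K_0\sqrt N$. Then $\Esat\le K\E\delta^2+o(1)$. In case (b),
we also have $\P(\|J\|_\op\le K)\to1$ and
\[
\Err(\rho)\le\frac{K\E\delta^2}{1-\rho}+o(1),
\]
even if only local minima of the Bethe free energy are allowed as fixed points.
\end{prop}
\begin{proof}
The errors are bounded, so we may discard events of probability $o(1)$.
By~\eqref{eq:rm1}, $\|\tilde J\|^2\le K(1+\delta^2)C$. In case (b), $\delta$ and
$\|J\|_\op$ are bounded as well. We have
\[
\tilde JM=(\lambda M+\hat W)\frac{M^TM}{qN}+(M-\gamma\hat W)\frac{\hat W^TM}{qN}.
\]
So~\eqref{eq:rm1} and~\eqref{eq:rm2} give
$\|\tilde JM-\lambda M-W\|\le(K\delta+o(1))\sqrt{NC}$. By~\eqref{eq:sampling},
for every $S$,
\begin{equation}\label{eq:fields}
\E_{c,s}\frac1N\sum_i(H_i^S-\atanh m_i^c)^2\le K\delta^2+o(1).
\end{equation}
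Taking $S=\V$ proves the bound on $\Esat$.

Now assume (b). Let $F_B(b)$, for $b\in[-1,1]^{\U}$, be the Bethe free energy of
the clamped model, minimized over pair beliefs at fixed magnetizations. It is
continuous. It differs from the naive mean-field free energy by one term
$\min(I-J_{ij}\chi)$ per edge, where $I$ and $\chi$ are the mutual information
and covariance of the pair belief. Pinsker's inequality gives $I\ge\chi^2/2$, so
this term lies in $[-J_{ij}^2/2,0]$. The total difference is thus $O(C)=o(N)$.

Write $b=m^c+z$ on $\U$, extend $z$ by zero, and set
\[
\mathcal D=\sum_{i\in\U}\kl(b_i,m_i^c),\qquad
r=\bigl(\atanh m_i^c-H_i^{\V^*}\bigr)_{i\in\U}.
\]
Completing the square in~\eqref{eq:rule} gives
$\tilde J\preceq\lambda'MM^T/(qN)$. Also
$\sum_i|\tilde J_{ii}|\le\sqrt N\|\tilde J\|=o(N)$. Therefore, uniformly in $z$,
\begin{align}
F_B(b)-F_B(m^c)&=\mathcal D+\langle r,z\rangle-\tfrac12z^TJz+o(N)\nonumber\\
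&\ge\mathcal D-\frac{\lambda'\|M^Tz\|^2}{2qN}-\|r\|\|z\|-o(N).\label{eq:gap}
\end{align}

Let $0<\eta<t$ and $\|z\|\le\eta\sqrt N$. Coordinates with $|z_i|\le t$ satisfy
\[
\frac{z_i^2}{1-(m_i^c)^2}\le2(1+Kt)\kl(b_i,m_i^c),
\]
and we apply~\eqref{eq:rm3} to them. There are at most $\tau N$ other
coordinates, with $\tau=\eta^2/t^2$. To these we apply~\eqref{eq:rm4} and
$\|z\|^2\le2\mathcal D$. This gives
\[
\|M^Tz\|\le\sqrt{2N\mathcal D}\Bigl(\sqrt{(1+Kt)q(1-q)+o(1)}+\sqrt{K\tau\log(e/\tau)}\Bigr).
\]
Since $\lambda'(1-q)<1$, we can fix $t$ and then $\eta$ so small that the right
side of~\eqref{eq:gap} is at least $a\|z\|^2-\|r\|\|z\|-o(N)$, for a constant
$a>0$.

Suppose that $\|r\|\le a\eta\sqrt N/2$. A minimizer of $F_B$ subject to
$\|z\|\le\eta\sqrt N$ then satisfies $\|z\|\le\|r\|/a+o(\sqrt N)<\eta\sqrt N$, so
it is a local minimum of the Bethe free energy. For positive potentials, every
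such minimum is interior and is an \textsc{lbp} fixed point~\cite{YFW}.
By~\eqref{eq:fields} and Markov's inequality, the condition on $r$ fails with
probability at most $K\E\delta^2+o(1)$. The result follows from~\eqref{eq:fields}
and~\eqref{eq:kl}.
\end{proof}

\subsection{Estimating the correction}

Both estimates below use the fourth cumulant, as is classical in independent
component analysis~\cite{Com}. The first is an exhaustive search. Recovery in its
range is already known by another estimator~\cite[Theorem~2.3]{AY}, and we
include a short proof for completeness.

\begin{prop}\label{prop:search}
If $C=o(N)$, there is an estimate with $\delta\to0$ in probability.
\end{prop}
\begin{proof}
Among all $N\times C$ matrices with $\hat M\hat M^T=G$, choose one that minimizes
the sum of the fourth powers of its entries. Then $\hat M=MQ$ with $Q$
orthogonal. Extend $w$ from $[-\mu,\mu]$ to an odd Lipschitz function on $\R$,
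and put $\hat W=w(\hat M)Q^T$, with $w$ applied entrywise. This is an estimate.

Let $x_i=m_i/\sqrt q$. For unit vectors $u$ we have
$\E\langle x_i,u\rangle^4=3+\kappa\|u\|_4^4$ and $\E\langle x_i,u\rangle^8\le K$.
For fixed $L$, the function $\min(t^4,L)$ is Lipschitz. By symmetrization and the
contraction inequality~\cite{LT}, its empirical mean at $t=\langle x_i,u\rangle$
differs from its expectation by $O_L(\sqrt{C/N})$ in probability, uniformly in
$u$. Letting $L\to\infty$ slowly, we obtain, uniformly in $u$,
\[
\frac1N\sum_i\langle x_i,u\rangle^4\ge3+\kappa\|u\|_4^4-o(1).
\]
Apply this to the columns $Q_c$ of $Q$, and compare $\hat M$ with the competitor
$M$. Since $\kappa<0$, we get $C^{-1}\sum_c\|Q_c\|_4^4\ge1-o(1)$.

Thus all but $o(C)$ columns of $Q$ have an entry of modulus $1-o(1)$, and these
entries lie in distinct rows. So $\|Q-P\|^2=o(C)$ for a signed permutation matrix
$P$. As $w(MP)=WP$, we conclude from~\eqref{eq:rm1} that
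\[
\|\hat W-W\|\le(K\|M\|_\op+\|W\|_\op)\,\|Q-P\|=o(\sqrt{NC}).\qedhere
\]
\end{proof}

The second estimate is a polynomial, and it never identifies a component.

\begin{prop}\label{prop:poly}
Let $C^2\log(2C)=o(N)$ and $\varepsilon>0$. There is an estimate with
$\limsup\E\delta^2\le\varepsilon$ such that the entries of $\hat WM^T$ are
polynomials in $G$ of degree $O_\varepsilon(\log 2C)$.
\end{prop}
\begin{proof}
Approximate $w$ uniformly on $[-\mu,\mu]$ by an odd polynomial. Its linear term
needs no estimation. It then suffices, for fixed $k\ge1$ and each $i$, to estimate
the entrywise power $m_i^{2k+1}$ with mean square error $o(C)$.

Let $\He(x)=\E_z(x+\sqrt{-1}\,z)^{\otimes4}$, with $z$ standard Gaussian in
$\R^C$. This map commutes with orthogonal transformations. Its entries are
products of Hermite polynomials in the coordinates of $x$, of total degree $4$.
For $x=m_j/\sqrt q$, the Hermite polynomials of degrees $1,2,3$ have mean zero.
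Hence $\E\He(x)=\kappa\Delta$, where $\Delta=\sum_ce_c^{\otimes4}$, and two
entries are uncorrelated unless they involve the same set of coordinates. So the
covariance of $\He(x)$ is at most $KI$.

Let $\ell=\lceil\log_2C\rceil+2$ and $n=\lfloor(N-1)/(k\ell)\rfloor$. Take
$k\ell$ disjoint sets of $n$ rows, all different from row $i$. Averaging
$\kappa^{-1}\He(m_j/\sqrt q)$ over each set gives independent tensors
$\hat\Delta_1,\dots,\hat\Delta_{k\ell}$, with mean $\Delta$ and covariance at
most $(K/n)I$.

Arrange these tensors in a line. Number the gaps $0,\dots,k\ell$, including the
two ends, and call the gaps $0,\ell,\dots,k\ell$ \emph{marked}. Contract two
pairs of indices across each unmarked gap, and one pair across each interior
marked gap. This leaves two free indices at each of the $k+1$ marked gaps.
Contract all but one of them with $m_i$. The result is a vector $p_i\in\R^C$ with
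$\E[p_i\mid m_i]=m_i^{2k+1}$.

To bound its variance given $m_i$, write each $\hat\Delta_t$ as $\Delta$ plus a
centred term and expand. The terms are orthogonal, and are indexed by the set $S$
of positions where the centred term is chosen. For $S\neq\emptyset$, the mean
square of the term is at most $(K/n)^{|S|}\|Z_S\|^2$, where $Z_S$ is the
contraction with the tensors in $S$ removed and their indices left open.

The tensor $Z_S$ is a tensor product. It has one factor for each contraction
inside $S$, one for each free index of the line that belongs to $S$, and one for
each maximal interval of the complement of $S$. Each factor is an identity
matrix, the vector $m_i$, or a diagonal tensor with entries in $[-1,1]$. So each
has squared norm at most $C$. Let $I$ range over the maximal intervals of $S$,
and let $j_I$ count the marked gaps inside or adjacent to $I$. The number of
factors is $1+\sum_I(2|I|+j_I-1)$. With $\theta=KC^2/n\to0$, it follows that
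\[
\frac1C\E\|p_i-m_i^{2k+1}\|^2\le\sum_{S\ne\emptyset}\prod_I\theta^{|I|}C^{j_I-1}
\le\exp\Bigl(\sum_I\theta^{|I|}C^{j_I-1}\Bigr)-1,
\]
where the last sum is over all intervals. If $j_I\ge1$, then
$|I|\ge(j_I-1)\ell$, so $C^{j_I-1}\le2^{|I|}$. That sum is therefore at most
\[
\frac{k\ell}{C}\sum_{a\ge1}\theta^a+(k+1)\sum_{a\ge1}(a+1)(2\theta)^a=o(1).
\]
Finally, $\langle p_i,m_j\rangle$ is a sum of complete contractions of at most
$4k\ell+2k+2$ rows of $M$. It is thus a polynomial in $G$ of degree $O(k\ell)$.
The same argument applies to inner products between estimated rows.
\end{proof}

\subsection{The resulting rules}

\begin{thm}\label{thm:upper}
Fix $\rho\in[0,1)$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $C=o(N)$, there is a rule with $\Esat\to0$ and $\Err(\rho)\to0$.
\item[(ii)] If $C^2\log(2C)=o(N)$, there is a rule with
$\limsup\Esat\le\varepsilon$ and $\limsup\Err(\rho)\le\varepsilon$ that uses
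polynomially many arithmetic operations and singular value decompositions.
\item[(iii)] If $C^2\log(2C)=o(N)$, there is a rule of degree
$O_\varepsilon(\log2C)$ with $\limsup\Esat\le\varepsilon$.
\end{enumerate}
All three rules have $N^{-1}\sum_i\E H_i^2=O(1)$. In (i) and (ii),
$\P(\|J\|_\op\le K)\to1$, and the fixed points can be taken to be local minima of
the Bethe free energy.
\end{thm}
\begin{proof}
For (iii), combine Proposition~\ref{prop:poly} with case (a) of
Proposition~\ref{prop:model}.

For (i) and (ii), take the estimate of Proposition~\ref{prop:search}
or~\ref{prop:poly} and truncate its singular values at $K_0\sqrt N$. This
multiplies $\hat W$ on the left by a function of $\hat W\hat W^T$, so it yields an
estimate. It is also the Euclidean projection onto a convex set, which contains
$W$ under~\eqref{eq:rm1}. Hence it makes $\delta$ bounded, and does not increase
$\delta$ on that event. Case (b) now applies. In (ii), every step commutes with
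$M\mapsto MQ$ for orthogonal $Q$, so the rule can be computed from any
factorization of $G$. Contracting the line of tensors takes polynomial time.

Under~\eqref{eq:rm1}, the bound on $\|\tilde J\|$ and~\eqref{eq:sampling} give
$N^{-1}\sum_i\E_{c,s}H_i^2\le K(1+\delta^2)$. The complementary event has
probability $O(e^{-N})$, and the fields never exceed $N^{O(\log N)}$. This proves
the bound on the mean square fields.
\end{proof}

\section{Relation to other work and open questions}\label{sec:comparison}

The error floor was identified in~\cite{FLA} for one family of rules, through
the mean-field equations of the Hopfield model. Theorem~\ref{thm:sat} extends it,
with the optimal constant when $C=o(N)$, to every rule satisfying~\eqref{eq:H}.
Theorem~\ref{thm:upper} shows that it is not a limitation of pairwise models or of
pairwise data. In the range $\sqrt N\ll C\ll N$, the rule of part~(i) meets every
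hypothesis of Theorems~\ref{thm:sat} and~\ref{thm:fp} except that of low degree.

Other obstructions to learning for \textsc{lbp} are known. Some marginals are not
the beliefs of any stable fixed point~\cite{PAM,HG}, regardless of computation.
Recovering the parameters of a graphical model from its sufficient statistics is
hard in the worst case~\cite{Mon,BGS}. The barrier found here concerns typical
instances, and it bears on prediction error rather than on parameter recovery.

The closest computational result is that of Auddy and Yuan~\cite{AY}. In our
notation, they show that independent component analysis is possible with
$N\gg C$ samples, and tractable with about $C^2$ samples. They also show that
polynomials of degree $O(\log C)$ cannot estimate all columns of the mixing matrix
when $N\lesssim C^2/\log^{10}C$, in the worst case over that matrix and the source
laws. Proposition~\ref{prop:align} treats a fixed source law, allows the degree to
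be a power of $C^2/N$, and excludes even a weak alignment with the unlabelled set
of components. This last feature is what gives control over arbitrary couplings.

Several techniques are borrowed. Cumulant bounds for low-degree estimation are due
to Schramm and Wein~\cite{SW}. Orthogonal invariance was used in low-degree
analysis by Kunisky, Moore and Wein~\cite{KMW} and by Semerjian~\cite{Sem}. The
Appendix is a quantitative form of the cumulant cancellations of Collins and
\'Sniady~\cite{Col,CS}. The estimator of Proposition~\ref{prop:poly} is a tensor
network in the spirit of~\cite{MW}.

Three limits should be kept in mind. First, the lower bounds are theorems about
polynomial rules. They are evidence, but not proof, of hardness for all efficient
algorithms, and such evidence can fail~\cite{JV}. Logarithms and pruning
thresholds, as used in the experiments of~\cite{FLA}, are not literally covered.
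Second, we construct local minima of the Bethe free energy, but do not prove that
a particular \textsc{lbp} schedule reaches them. Third, the constant in
Theorem~\ref{thm:fp} is not claimed to be optimal. Determining the best
low-degree error at each $\rho<1$ remains open.

\appendix
\section{Appendix: Cumulants of the hidden directions}

We prove~\eqref{eq:cum}. Put $n=C-1$ and $u=\one/\sqrt C$, and write
$e_c=C^{-1/2}u+f_c$. Then $f_c\in u^\perp$,
$\langle f_c,f_{c'}\rangle=\one_{\{c=c'\}}-1/C$, and $O$ acts on $u^\perp$ as a
Haar orthogonal map in dimension $n$.

The $R$ indices of the cumulant tensor form $v+1$ groups, one for each argument.
Decomposing every index along $\R u\oplus u^\perp$ splits the tensor into $2^R$
orthogonal parts. Fix one part, with $z$ indices along $u$. It vanishes if $R-z$
is odd, because $-I$ belongs to the orthogonal group of $u^\perp$. So let
$R-z=2p$. Pairings below are pairings of these $2p$ indices.

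For a pairing $\pi$, let $I_\pi$ be the tensor product of copies of the identity
of $u^\perp$, one for each pair. The Gram matrix of these tensors is
\[
\mathcal G(\pi,\sigma)=n^{p-\mathrm{dist}(\pi,\sigma)},\qquad
\mathrm{dist}(\pi,\sigma)=p-|\pi\vee\sigma|,
\]
where $|\pi\vee\sigma|$ is the number of blocks of the join. One can pass from
$\pi$ to $\sigma$ in $\mathrm{dist}(\pi,\sigma)$ moves, each of which re-pairs two
pairs. Hence at most $p^{2j}$ pairings lie at distance $j$ from a given one. The
Weingarten formula~\cite{CS} states that, for a tensor $X$ of order $2p$ on
$u^\perp$,
\[
\E\,O^{\otimes2p}X=\sum_{\pi,\sigma}\mathcal G^{-1}(\pi,\sigma)\langle I_\sigma,X\rangle I_\pi.
\]

For a partition $\tau$ of the groups, let $E_\tau$ be the tensor product, over
its blocks, of the joint moments of the part under study. The cumulant equals
$\sum_\tau(-1)^{|\tau|-1}(|\tau|-1)!\,E_\tau$. Write $\sigma\le\tau$ if no pair of
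$\sigma$ joins different blocks of $\tau$. The restriction $\mathcal G_\tau$ of
$\mathcal G$ to such pairings is the tensor product of the Gram matrices of the
blocks. Applying the Weingarten formula in each block gives
\[
E_\tau=C^{-z/2}\sum_{\pi,\sigma\le\tau}\mathcal G_\tau^{-1}(\pi,\sigma)\,\alpha(\sigma)\,I_\pi,
\qquad
\alpha(\sigma)=\sum_{c(\cdot)}\prod_{\{a,b\}\in\sigma}\Bigl(\one_{\{c(a)=c(b)\}}-\frac1C\Bigr).
\]
Here $c(\cdot)$ assigns a label in $\{1,\dots,C\}$ to each group, and hence to
each index. If some block has an odd number of indices in $u^\perp$, both sides
vanish.

Let $\nu(\sigma)$ be the number of connected components of the graph that
$\sigma$ induces on the groups. Expand the product in $\alpha(\sigma)$. Each
choice of $-1/C$ deletes an edge and creates at most one component. Therefore
$|\alpha(\sigma)|\le2^pC^{\nu(\sigma)}$.

A \emph{path} is a sequence of pairings $\pi_0,\dots,\pi_l$, $l\ge0$, with
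consecutive terms distinct. Its length $L$ is the sum of the consecutive
distances. At most $(2p^2)^L$ paths of length $L$ end at a given pairing, and
$2p^2/n\le R^2/C\le1/2$. So the Neumann series
\[
\mathcal G_\tau^{-1}(\pi,\sigma)=n^{-p}\sum_{\substack{\text{paths from $\pi$ to $\sigma$}\\ \text{with all }\pi_j\le\tau}}(-1)^l\,n^{-L}
\]
converges absolutely. Now sum over $\tau$. By M\"obius inversion on the lattice of
partitions, a path keeps coefficient $1$ if its pairings together connect all the
groups, and cancels otherwise.

A surviving path that ends at $\sigma$ has $L\ge\nu(\sigma)-1$. To see this, start
from $\sigma$ and add the pairings of the path in reverse order. The join
$\pi_{j-1}\vee\pi_j$ arises from $\pi_j$ by $\mathrm{dist}(\pi_{j-1},\pi_j)$
merges, so adding $\pi_{j-1}$ lowers the number of components by at most this
amount.

There are at most $R^{R/2}$ pairings, $\|I_\pi\|=n^{p/2}$, and
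$\nu(\sigma)\le v+1\le R/4$. Using $n\ge C/2$ and $z+p\ge R/2$, the norm of the
part is at most
\[
C^{-z/2}n^{-p/2}\sum_\sigma2^pC^{\nu(\sigma)}\sum_{L\ge\nu(\sigma)-1}\Bigl(\frac{R^2}{C}\Bigr)^L
\le2^{1+3p/2}R^R\,C^{1-R/4}.
\]
Combining the $2^R$ orthogonal parts costs a factor $2^{R/2}$. Since
$1+3p/2+R/2\le2R$, this proves~\eqref{eq:cum}.\qed

\end{document}
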